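\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\begin{document}

\title{Balanced colorings of finite grids: lower bounds \\ in Gallai's Theorem for sets of small diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\parindent 0 cm
The standard probabilistic lower bound for the two-color Gallai number of a $t$-point set $A \subset \Z^n$ is exponential in $t$. We show that if $t$ is large and $A$ has diameter at most $t^{1-\varepsilon}$, then this number exceeds $2^{t^{\kappa \log t}}$, where $\kappa>0$ depends only on $\varepsilon$. This applies in every dimension and includes large triangular grids, large square grids and cubes of large dimension. Our colorings are also almost balanced on every homothetic image of $A$ in this range. For the $n$-dimensional cube, with $n$ large, we obtain a sharp exponent. A difference of about $2^{n/2}$ between the numbers of black and white vertices is forced in a grid of edge-length $O(n4^n)$, while a difference greater than $2^{(1/2+\varepsilon)n}$ can be avoided in a grid of edge-length $2^{2^{\kappa n^2}}$. The method does not apply to subsets of a line.

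\vspace{1mm}

{\bf M.S.C.-Classification}: 05D10, 05D40, 11B25, 11K38
\end{abstract}

\section{Introduction}

Van der Waerden \cite{vdW} proved that every $c$-coloring of a long enough interval of integers contains a monochromatic arithmetic progression with $k$ terms. We write $W(k,c)$ for the least sufficient length. Gallai extended this result to every finite pattern in every dimension, see Rado \cite{Rado} and Witt \cite{Witt}.

A set $x+dA$ with $d>0$ is a {\bf homothetic image} of $A$ of {\bf ratio} $d$. When we color a grid, $d$ and the coordinates of $x$ are integers. When we color $\R^n$, they are real numbers.

\begin{theo}[Gallai]
For every finite $A \subset \Z^n$ and every $c$ there is an $m$ such that each $c$-coloring of $\{0,\dots,m-1\}^n$ contains a monochromatic homothetic image of $A$.
\end{theo}

Following Dumitru and Prunescu \cite{DP}, we denote the least such $m$ by $\Gamma(A,c)$ and call it the {\bf Gallai Homothety Number}. Throughout, $t=|A|\geq 2$, $w$ is the Euclidean diameter of $A$, and $\log$ has base $2$.

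Few values are known. With two colors, the number is $5$ for the triangle in a triangular grid and $15$ for the square, see \cite{BE, DP}. In \cite{DP}, SAT solvers give the lower bounds $95$ for the regular hexagon and $181$ for the three-dimensional cube. The last bound is related there to the probability $2^{1-t}$ that a random coloring makes a given image monochromatic. For general $A$, the Local Lemma of Erd\H{o}s and Lov\'asz \cite{EL} turns this probability into a lower bound of order $2^t/t^2$. The general upper bound, which follows from Shelah's work \cite{Sh}, is a repeatedly iterated tower. So it is natural to ask how well the probabilistic estimate describes the Gallai numbers.

For progressions it is now known to be too small. Fox and Hunter \cite{FH} proved that $W(k,3)$ grows faster than any exponential, and the preprint \cite{OA} gives $W(k,2)>k^{k/10^5}$ for large $k$. A square grid or a cube can be mapped linearly onto a progression with $t$ terms, so for these sets one gets $\Gamma(A,2)\geq 2^{\Omega(t\log t)}$. We have not found a better bound for them in the literature. The constructions of Behrend \cite{B} and Rankin \cite{Ran} reach much further, but they use very many colors.

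We replace the exponent $t\log t$ by $t^{\Omega(\log t)}$, for every set of small diameter. At the same time we keep all homothetic images far from monochromatic. If a set $B$ has $n_i$ points of color $i$, its {\bf deviation} is
\[
 \dev(B)=\max_{1\leq i\leq c}\Big|\,n_i-\frac{|B|}{c}\,\Big| .
\]
With two colors, monochromatic sets have deviation $|B|/2$. Deviation $0$ is the condition in one of the linear problems of \cite{DP}, where every square must have two black and two white vertices. A coloring of $\R^n$ is {\bf periodic} if it is invariant under $N\Z^n$ for some positive integer $N$.

\begin{theo}\label{th:main}
For every $0<\varepsilon\leq 1$ there is a $t_0$ with the following property. Let $n\geq 1$, let $A\subset\Z^n$ have $t\geq t_0$ points and diameter $w$, and let $c$ be an integer with $2\leq c\leq t/w$. Then there is a periodic Borel $c$-coloring of $\R^n$ such that
\[
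 \dev(x+dA)\leq t^{\varepsilon}\sqrt{tw/c}
 \qquad\text{for all } x\in\R^n \text{ and all } 1\leq d\leq 2^{t^{\kappa\log t}},
\]
where $\kappa=\varepsilon^3/200$.
\end{theo}

\begin{cor}\label{cor:main}
For every $0<\varepsilon\leq 1$ there is a $\kappa>0$ such that, in every dimension, every lattice set $A$ with $t\geq t_0(\varepsilon)$ points and diameter at most $t^{1-\varepsilon}$ satisfies
\[
 \Gamma(A,2)>2^{t^{\kappa\log t}} .
\]
\end{cor}

For the square grid $S_k=\{0,\dots,k-1\}^2$ and for the cube we obtain, when $k$ and $n$ are large,
\[
 \Gamma(S_k,2)>2^{k^{(\log k)/24}},\qquad \Gamma(\{0,1\}^n,2)>2^{2^{n^2/96}} .
\]
Graham \cite{G} conjectured that $W(k,2)<2^{k^2}$. The first inequality shows that the planar analogue fails with any polynomial in the exponent.

The deviation in Theorem \ref{th:main} is optimal up to a factor $O(t^\varepsilon\sqrt w)$. Indeed, we show in Section \ref{sec:forced} that a deviation of order $\sqrt{t/c}$ already appears in grids of polynomial edge-length. For cubes, where $w=\sqrt{\log t}$, this determines the critical exponent.

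The proof rests on the following observation. We color each coordinate axis with a version of Rankin's coloring, and we assign a random color to every tuple of such colors. A homothetic image of $S_k$ has $k^2$ points, but their tuples are determined by the colors of only $2k$ coordinates. Rankin's construction ensures that many of these tuples are distinct. So the number of independent random choices on one image is much larger than the logarithm of the number of cases to be checked. The number of images does not enter the union bound at all. A random projection extends the argument to every set of small diameter.

The results have definite limits. They are asymptotic, and they do not improve the numerical bounds of \cite{DP} or any upper bound for $\Gamma$. They concern homothety, not similarity. Also, $t$ collinear lattice points have diameter at least $t-1$, so we obtain nothing about $W(k,2)$.

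\medskip

{\bf Open question 1}: {\it Does the bound of Corollary \ref{cor:main} hold for all large lattice sets, with no condition on the diameter?}

{\bf Open question 2}: {\it Can the factor $\sqrt w$ be removed from Theorem \ref{th:main}? For $S_k$ and two colors we avoid deviations above $t^{3/4+\varepsilon}$, but we force only deviations of order $t^{1/2}$.}

\section{Unavoidable deviations}\label{sec:forced}

We first ask: {\it how much deviation is forced in a small grid?} The answer comes from a second moment computation, in the spirit of Roth's discrepancy theorem \cite{Roth}. No assumption on the diameter is needed here.

\begin{theo}\label{th:forced}
Let $A\subset\Z^n$ have $t\geq 2$ points and diameter $w$. Let $c\geq 2$, $0<\eta<1$ and $m\geq 30t^2w^2/\eta^2$. Then every $c$-coloring of $\{0,\dots,m-1\}^n$ contains a homothetic image $B$ of $A$ with
\[
 \dev(B)\geq \frac{1}{c}\sqrt{(1-\eta)(c-1)t}.
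\]
\end{theo}

{\bf Proof}: Extend the coloring to $\Z^n$ arbitrarily. Choose unit vectors $u_1,\dots,u_c$ with $\langle u_i,u_j\rangle=-1/(c-1)$ for $i\neq j$, and put $f(z)=u_i$ if $z$ has color $i$. For a $t$-point set $B$ with $n_i$ points of color $i$,
\[
 \Big\|\sum_{z\in B}f(z)\Big\|^2=\frac{c}{c-1}\sum_{i=1}^c\Big(n_i-\frac tc\Big)^2\leq\frac{c^2}{c-1}\dev(B)^2 .
\]
It is therefore enough to find an image for which the left side is at least $(1-\eta)t$.

We may assume that $0\in A$. Every $v\in A-A$ has integer coordinates, so $\|v\|_1\leq\|v\|_2^2\leq w^2$. Put
\[
 q=\lceil 2t/\eta\rceil\leq 3t/\eta,\qquad R=qw^2,\qquad m'=m-2R\geq 24t^2w^2/\eta^2,\qquad \theta=2R/m'.
\]
Let $x$ be uniform in $\{R,\dots,m-1-R\}^n$. Independently, let $d=j-i$, where $(i,j)$ is uniform among the pairs of integers $0\leq i<j<q$. Then $x+dA$ always lies in the grid.

Write $\rho(v)=\E_x\langle f(x),f(x+v)\rangle$. Translating $x$ by $y$ changes the mean of a function bounded by $1$ by at most $2\|y\|_1/m'$. Hence
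\begin{equation}\label{eq:shift}
 \big|\,\E_x\langle f(x+y),f(x+y+v)\rangle-\rho(v)\,\big|\leq\theta\qquad\text{if }\|y\|_1\leq R .
\end{equation}
For $v\in A-A$ it follows that
\[
 0\leq\E_x\Big\|\sum_{i=0}^{q-1}f(x+iv)\Big\|^2\leq q+q(q-1)\big(\E_d\,\rho(dv)+\theta\big),
\]
so $\E_d\,\rho(dv)\geq-1/(q-1)-\theta$. We apply (\ref{eq:shift}) once more, with $y=da$, and get
\[
 \E_{x,d}\Big\|\sum_{a\in A}f(x+da)\Big\|^2\geq t-t(t-1)\Big(\frac1{q-1}+2\theta\Big)\geq(1-\eta)t .
\]
The last inequality holds because $(t-1)/(q-1)\leq t/q\leq\eta/2$ and $2\theta t\leq\eta/2$. \qed

\section{Monochromatic subsets of progressions}\label{sec:line}

In this section we color the real line with many colors, so that no color repeats often along a progression. The sum of the squares of the digits is Behrend's idea \cite{B}, and its iteration is Rankin's \cite{Ran}. We give the whole argument because we must control arbitrary subsets of a progression, with explicit dependence on all parameters.

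\begin{lemma}\label{lemma:line}
Let $K\geq 2$, $g\geq 4$ and $s\geq 1$ be integers, and put
\[
 N=2^{3g^{s+1}},\qquad r=K^{5gs4^s}.
\]
There is a Borel coloring $\psi$ of $\R$, of period $N$ and with at most $r$ colors, such that for all $x\in\R$ and $1\leq d\leq N/K$ no color occurs more than $2^s$ times among $x,x+d,\dots,x+(K-1)d$.
\end{lemma}

{\bf Proof}: Put $\Lambda=K^{4^s}$ and $b_i=2^{g^{s-i}}$ for $0\leq i\leq s$. For $y\in\R$ we define integers $F_i(y)$ with $0\leq F_i(y)<b_i^{3g}$. Let $F_0(y)$ be the remainder of $\lfloor y\rfloor$ modulo $N=b_0^{3g}$. For $i<s$, write $F_i(y)$ in base $b_i$ and add the squares of the digits:
\[
 F_i(y)=\sum_{u=0}^{3g-1}F_{i,u}(y)\,b_i^u,\qquad F_{i+1}(y)=\sum_{u=0}^{3g-1}F_{i,u}(y)^2 .
\]
Since $b_i\geq 2^g\geq 3g$, we have $F_{i+1}(y)<3gb_i^2\leq b_i^3=b_{i+1}^{3g}$, as required.

Let $\{y\}$ be the fractional part of $y$. The color $\psi(y)$ is the list of the following integers:
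\[
 \lfloor\Lambda\{y\}\rfloor,\qquad
 \lfloor\Lambda F_{i,u}(y)/b_i\rfloor\quad(0\leq i<s,\ 0\leq u<3g),\qquad F_s(y).
\]
This coloring is Borel and has period $N$. As $\Lambda\geq16$, the number of colors is at most $\Lambda^{1+3gs}2^{3g}\leq\Lambda^{5gs}=r$.

Suppose that $J\subseteq\{0,\dots,K-1\}$ has $2^s+1$ elements and that the points $y_j=x+jd$, $j\in J$, all have the same color. We regard $y$, $F_i$ and $F_{i,u}$ as functions of $j\in J$.

\medskip
\noindent{\bf A test for polynomials.}
Let $1\leq\ell\leq2^{s-1}$, so that $\ell+2\leq|J|\leq K$. For $f:J\to\R$ and $I\subseteq J$ with $|I|=\ell+2$, let $\lambda_I(f)$ be the determinant with rows $(1,j,\dots,j^\ell,f(j))$, $j\in I$. The function $f$ agrees on $J$ with a real polynomial of degree at most $\ell$ if and only if all these determinants vanish.

Expansion along the last column gives $\lambda_I(f)=\sum_{j\in I}\lambda_jf(j)$, with integers $\lambda_j$ of sum $0$. Up to sign, each $\lambda_j$ is a Vandermonde determinant, so
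\[
 \sum_{j\in I}|\lambda_j|\leq K^{1+\ell(\ell+1)/2}\leq K^{2\ell^2}\leq\Lambda .
\]
Consequently, for $\beta>0$:
\begin{equation}\label{eq:small}
 \text{if any two values of } f \text{ differ by less than } \beta/\Lambda, \text{ then } |\lambda_I(f)|<\beta .
\end{equation}

\noindent{\bf The induction.}
We prove the following two statements for $i=0,\dots,s$.
\begin{enumerate}
\item[(a)] $F_i$ is not constant on $J$.
\item[(b)] If $i<s$, then $\lambda_I(F_i)\equiv0\pmod{b_i^{3g}}$ whenever $|I|=2^i+2$.
\end{enumerate}

Let $i=0$. For $j<j'$ in $J$ we have $1\leq y_{j'}-y_j\leq N-N/K\leq N-1$. Thus $1\leq\lfloor y_{j'}\rfloor-\lfloor y_j\rfloor\leq N-1$, which gives (a). If $|I|=3$, then $\lambda_I(y)=0$. The first entry of the color and (\ref{eq:small}) give $|\lambda_I(\{y\})|<1$. So the integer $\lambda_I(\lfloor y\rfloor)$ is zero, which gives (b).

Now assume (a) and (b) for some $i<s$, and let $|I|=2^i+2$. Then
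\[
 \sum_{u=0}^{3g-1}\lambda_I(F_{i,u})\,b_i^u\equiv0\pmod{b_i^{3g}} .
\]
The colors agree, so $|\lambda_I(F_{i,u})|<b_i$ by (\ref{eq:small}). The first nonzero coefficient in this sum would have to be divisible by $b_i$. Hence all the coefficients vanish.

It follows that each digit $F_{i,u}$ agrees on $J$ with a real polynomial $p_u$ of degree at most $2^i$. By (a), some $p_u$ is not constant. The leading terms in a sum of squares of real polynomials cannot cancel. So $\sum_u p_u^2$ is a nonconstant polynomial of degree at most $2^{i+1}\leq 2^s<|J|$, and it agrees with $F_{i+1}$ on $J$. This proves both statements for $i+1$.

For $i=s$, statement (a) contradicts the fact that $F_s$ is part of the color. \qed

\section{Products}\label{sec:products}

We now pass from the $r$ colors of Lemma \ref{lemma:line} to $c$ colors. We use Bernstein's inequality, see \cite[Chapter 2]{BLM}. Suppose that $X$ is a sum of independent random variables, each within $\mu$ of its mean, and that $X$ has variance at most $V$. Then for $h>0$,
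\begin{equation}\label{eq:bernstein}
 \Pr\big(|X-\E X|\geq h\big)\leq2\exp\Big(-\frac{h^2}{2V+2\mu h/3}\Big).
\end{equation}

\begin{theo}\label{th:product}
Let $K,g,s,N$ be as in Lemma \ref{lemma:line}. Let $P_1,\dots,P_L\subseteq\{0,\dots,K-1\}$ have at most $k$ elements each. Let $A\subseteq P_1\times\dots\times P_L$ have $t$ points, and let $2\leq c\leq t$. Put
\[
 H=6gsLk\,2^{s(L+2)}\ln K .
\]
Then there is a periodic Borel $c$-coloring of $\R^L$ such that
\[
 \dev(x+dA)\leq2\sqrt{tH/c}+2H\qquad\text{for all } x\in\R^L \text{ and all } 1\leq d\leq N/K .
\]
\end{theo}

{\bf Proof}: Give each point $z\in\R^L$ the {\bf label}
\[
 \Psi(z)=\big(\psi(z_1),\dots,\psi(z_L)\big),
\]
where $\psi$ comes from Lemma \ref{lemma:line}. To each label we assign one of the $c$ colors, uniformly and independently, and each point receives the color of its label. The resulting coloring is Borel and periodic.

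For $x\in\R^L$ and $1\leq d\leq N/K$, call the function $a\mapsto\Psi(x+da)$ on $A$ a {\bf pattern}. The set of patterns does not depend on the random choices, and it has two properties.
\begin{enumerate}
\item There are at most $r^{Lk}$ patterns. Indeed, a pattern is determined by the values $\psi(x_i+dj)$ with $1\leq i\leq L$ and $j\in P_i$.
\item A pattern takes each value at most $\mu=2^{sL}$ times. Indeed, by Lemma \ref{lemma:line}, a given label leaves at most $2^s$ possibilities for each coordinate of $a$.
\end{enumerate}

Fix a pattern and a color. Let $m_\sigma$ be the multiplicity of the label $\sigma$ in the pattern. The number of points of this color is $X=\sum_\sigma m_\sigma\xi_\sigma$, where the $\xi_\sigma$ are independent indicators of mean $1/c$. So $\E X=t/c$, each term is within $\mu$ of its mean, and the variance is at most $\sum_\sigma m_\sigma^2/c\leq\mu t/c$.

Let $h=2\sqrt{tH/c}+2H$. We have $h^2/2\geq2tH/c$ and $h^2/2\geq hH$, hence $h^2\geq H(2t/c+2h/3)$. By (\ref{eq:bernstein}),
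\[
 \Pr\big(|X-t/c|\geq h\big)\leq2e^{-H/\mu}.
\]
Since $c\leq K^L$, we have $\ln(4c)\leq3L\ln K$. Therefore
\[
 H/\mu=6gs4^sLk\ln K\geq Lk\ln r+\ln(4c).
\]
The probability that $|X-t/c|\geq h$ for some pattern and some color is thus at most $2c\,r^{Lk}e^{-H/\mu}\leq1/2$. Any other outcome gives the required coloring. \qed

\medskip

The next lemma lets us move such colorings between spaces and restrict them to grids.

\begin{lemma}\label{lemma:transfer}
Let $A\subset\Z^n$ have at least two points, and let $M\geq1$.
\begin{enumerate}
\item Let $\pi:\R^n\to\R^L$ be a linear map with integer matrix, injective on $A$, and let $A'$ be a translate of $\pi(A)$. Suppose that under a periodic Borel coloring $\chi$ of $\R^L$ all images of $A'$ with ratio in $[1,M]$ have deviation at most $h$. Then the same holds for $A$ under the periodic Borel coloring $\chi\circ\pi$.
\item If a $2$-coloring of $\R^n$ has no monochromatic image of $A$ with ratio in $[1,M]$, then $\Gamma(A,2)>M$.
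\end{enumerate}
\end{lemma}

{\bf Proof}: The map $\pi$ sends $x+dA$ bijectively onto an image of $A'$ of ratio $d$. This proves the first claim. For the second, every image of $A$ in $\{0,\dots,\lfloor M\rfloor\}^n$ has ratio at most $M$. \qed

\section{Triangles and squares}\label{sec:plane}

In the plane we can apply Theorem \ref{th:product} directly. The rows and the columns need not be equally spaced.

\begin{theo}\label{th:plane}
Let $k$ be sufficiently large. Let $P$ and $Q$ be $k$-element sets of integers in $[0,2^{k^{1/10}})$, and let $A\subseteq P\times Q$ have at least $k^2/2$ points. Then there is a periodic Borel $2$-coloring of $\R^2$ under which every image of $A$ with ratio in $[1,2^{k^{(\log k)/24}}]$ has deviation at most $|A|/4$. Consequently,
\[
 \Gamma(A,2)>2^{k^{(\log k)/24}} .
\]
\end{theo}

{\bf Proof}: In Theorem \ref{th:product} take
\[
 L=c=2,\qquad K=\lceil2^{k^{1/10}}\rceil,\qquad g=\lceil k^{1/3}\rceil,\qquad s=\lfloor(\log k)/8\rfloor .
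\]
Then $2^{4s}\leq k^{1/2}$, so $H=O(k^{29/15}\log k)=o(|A|)$. Hence the deviation is $o(|A|)$. Also, $N/K\geq2^{g^{s+1}}$ for large $k$, and $g^{s+1}\geq k^{(\log k)/24}$. The last assertion follows from Lemma \ref{lemma:transfer}. \qed

\medskip

For large $k$ we may take $P=Q=\{0,\dots,k-1\}$. So the theorem covers the square grid $S_k$. It also covers the triangular grid, which in lattice coordinates is $T_k=\{(a,b)\in S_k\mid a+b<k\}$.

\section{Sets of small diameter}\label{sec:general}

In Theorem \ref{th:product} the factor $2^{sL}$ grows exponentially with the dimension. We avoid this loss by projecting $A$ to a bounded number of dimensions, at a small cost in diameter.

\begin{lemma}\label{lemma:projection}
Let $A\subset\Z^n$ have $t\geq2$ points and diameter $w$. Let $L$ and $R$ be positive integers with $R^L\geq t^2$. Then there are an integer $K$ with
\[
 2\leq K\leq3Rw\sqrt{2\ln(4Lt)}
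\]
and an integer $L\times n$ matrix $\pi$ which maps $A$ injectively into a translate of $\{0,\dots,K-1\}^L$.
\end{lemma}

{\bf Proof}: We may assume that $0\in A$. Choose the entries of $\pi$ independently and uniformly in $\{-R,\dots,R\}$. For $v\neq0$, the probability that $\pi v=0$ is at most $(2R+1)^{-L}<t^{-2}$. So $\pi$ fails to be injective on $A$ with probability less than $1/2$.

Put $T=Rw\sqrt{2\ln(4Lt)}\geq1$. Hoeffding's inequality \cite[Chapter 2]{BLM} says that independent variables $X_j$ of mean zero with $|X_j|\leq\beta_j$ satisfy $\Pr(|\sum X_j|>T)\leq2\exp(-T^2/(2\sum\beta_j^2))$. For $a\in A\setminus\{0\}$ we have $\|a\|_2\leq w$. Thus a given coordinate of $\pi a$ exceeds $T$ in absolute value with probability at most
\[
 2\exp\Big(-\frac{T^2}{2R^2w^2}\Big)=\frac1{2Lt}.
\]
There are fewer than $Lt$ such events. Hence some $\pi$ is injective on $A$ and maps it into $[-T,T]^L$. Take $K=2\lfloor T\rfloor+1$. \qed

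\medskip

{\bf Proof of Theorem \ref{th:main}}: Put
\[
 L=\lceil8/\varepsilon\rceil,\qquad R=g=\lceil t^{\varepsilon/4}\rceil,\qquad
 s=\Big\lfloor\frac{\varepsilon\log t}{4L+8}\Big\rfloor .
\]
Below, ``large'' and the implied constants depend only on $\varepsilon$. For large $t$ we have $g\geq4$ and $s\geq1$. Since $R^L\geq t^2$, Lemma \ref{lemma:projection} gives $\pi$ and $K$ with $K=O(wt^{\varepsilon/4}\sqrt{\log t})$. The hypothesis gives $w\leq t/c$, so $K\leq t^2$ for large $t$.

We apply Theorem \ref{th:product}, with $k=K$, to the translate of $\pi(A)$ contained in $\{0,\dots,K-1\}^L$. As $2^{s(L+2)}\leq t^{\varepsilon/4}$, we find for large $t$ that
\[
 H=O\big(wt^{3\varepsilon/4}(\log t)^{5/2}\big)\leq wt^\varepsilon/16 .
\]
From $w\leq t/c$ we get $w\leq\sqrt{tw/c}$. So the deviation is at most
\[
 2\sqrt{tH/c}+2H\leq\tfrac12t^{\varepsilon/2}\sqrt{tw/c}+\tfrac18t^\varepsilon w\leq t^\varepsilon\sqrt{tw/c}.
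\]

This holds for all ratios in $[1,N/K]$, and $N/K\geq2^{g^{s+1}}$ for large $t$. Finally, $4L+8\leq44/\varepsilon$, so $s+1\geq\varepsilon^2(\log t)/44$ and
\[
 g^{s+1}\geq t^{\varepsilon^3(\log t)/176}\geq t^{\kappa\log t}.
\]
Lemma \ref{lemma:transfer} carries the coloring back to $\R^n$. \qed

\medskip

{\bf Proof of Corollary \ref{cor:main}}: For large $t$ we have $t/w\geq t^\varepsilon\geq2$. Apply Theorem \ref{th:main} with $c=2$ and with $\varepsilon/3$ in place of $\varepsilon$. The deviation is at most $t^{1-\varepsilon/6}<t/2$, so no image in the given range is monochromatic. By Lemma \ref{lemma:transfer}, the claim holds with $\kappa=\varepsilon^3/5400$. \qed

\section{Cubes}\label{sec:cubes}

A cube here means the vertex set of an axes-parallel cube, that is, a homothetic image of $\{0,1\}^n$. For this set $t=2^n$ and $w=\sqrt n$.

\begin{theo}\label{th:cube}
For all sufficiently large $n$, one has $\Gamma(\{0,1\}^n,2)>2^{2^{n^2/96}}$.
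\end{theo}

{\bf Proof}: Split the coordinates into two blocks of lengths $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and read each block as a binary number. This linear map sends $\{0,1\}^n$ injectively into $S_k$, where $k=2^{\lceil n/2\rceil}$. The image has at least $k^2/2$ points. Apply Theorem \ref{th:plane} and Lemma \ref{lemma:transfer}, and note that $k^{(\log k)/24}\geq2^{n^2/96}$. \qed

\medskip

For subsets of a cube the condition on the diameter can be dropped.

\begin{theo}
There is an absolute constant $\kappa>0$ such that, for every $n$, every set $A\subseteq\{0,1\}^n$ with a sufficiently large number $t$ of points satisfies $\Gamma(A,2)>2^{t^{\kappa\log t}}$.
\end{theo}

{\bf Proof}: Choose coordinates one at a time, each separating two points of $A$ which agree in all the coordinates chosen before. Every choice increases the number of distinct projections. So at most $t-1$ coordinates separate all points of $A$, and the projection to these coordinates has diameter less than $\sqrt t$. Take the coloring from the proof of Corollary \ref{cor:main} with $\varepsilon=1/2$, and apply Lemma \ref{lemma:transfer}. \qed

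\medskip

The {\bf imbalance} of a $2$-colored cube is the absolute difference between its numbers of black and white vertices. It equals twice the deviation. The next theorem shows that the critical imbalance is $2^{(1/2+o(1))n}$.

\begin{theo}\label{th:threshold}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item If $m\geq30n4^n/\varepsilon^2$, then every $2$-coloring of $\{0,\dots,m-1\}^n$ contains a cube of imbalance at least $(1-\varepsilon)2^{n/2}$.
\item If $n$ is large in terms of $\varepsilon$ and $m\leq2^{2^{\varepsilon^3n^2/1600}}$, then there is a $2$-coloring of $\{0,\dots,m-1\}^n$ in which every cube has imbalance at most $2^{(1/2+\varepsilon)n}$.
\end{enumerate}
\end{theo}

{\bf Proof}: The first claim follows from Theorem \ref{th:forced} with $c=2$ and $\eta=\varepsilon$. For the second, apply Theorem \ref{th:main} with $c=2$ and with $\varepsilon/2$ in place of $\varepsilon$. The imbalance is at most $\sqrt2\,n^{1/4}t^{(1+\varepsilon)/2}$, which is less than $t^{1/2+\varepsilon}$ for large $n$. \qed

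\section{Implications in discrete geometry}

Since $\Gamma(\{0,1\}^2,2)=15$, every $2$-coloring of the Euclidean plane contains a monochromatic axes-parallel square with edge-length in $[1,14]$, compare \cite{DP}. By Theorem \ref{th:plane}, the corresponding interval for a $k\times k$ grid must be extremely long, even if only Borel colorings are allowed.

\begin{cor}
For all sufficiently large $k$ there is a periodic Borel $2$-coloring of $\R^2$ with no monochromatic axes-parallel $k\times k$ square grid whose spacing is a real number in $[1,2^{k^{(\log k)/24}}]$.
\end{cor}

Using many colors in Theorem \ref{th:main}, we also obtain very dense sets without cubes.

\begin{cor}
For every $0<\varepsilon<1$ there is a $\kappa>0$ such that the following statements hold for all sufficiently large $n$, with $M=2^{2^{\kappa n^2}}$.
\begin{enumerate}
\item There is a coloring of $\R^n$ with $\lceil2^{(1-\varepsilon)n}\rceil$ colors such that every cube with edge-length in $[1,M]$ has a vertex of every color.
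\item There is a periodic Borel subset of $\R^n$ of density at least $1-2^{-(1-\varepsilon)n}$ which contains no cube with edge-length in $[1,M]$.
\end{enumerate}
\end{cor}

{\bf Proof}: Put $t=2^n$, $w=\sqrt n$ and $c=\lceil t^{1-\varepsilon}\rceil$. For large $n$ we have $t/c\geq t^\varepsilon/2>t^{2\varepsilon/3}w$. So Theorem \ref{th:main} applies with $\varepsilon/3$ in place of $\varepsilon$, and the deviation is less than $t/c$. This means that every color occurs in every cube in the given range. For the second claim, take the complement of a color class of least density. \qed

\medskip

In both statements the exponent $1-\varepsilon$ cannot be replaced by a number greater than $1$. A cube has only $2^n$ vertices, so it cannot show more than $2^n$ colors. Also, if a periodic Borel set has density greater than $1-2^{-n}$, then $2^n$ translates of its complement cannot cover $\R^n$, so the set contains cubes of every edge-length.

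\end{document}
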